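# CONVERGENCE WITHOUT BOUNDED LEVEL SETS FOR A SIMPLY CONSTRAINED REFORMULATION OF KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Fischer, Kanzow and Peng solve the KKT system of a variational inequality by applying a Levenberg–Marquardt method to the Fischer–Burmeister residual while keeping the multipliers nonnegative. Their theory describes the accumulation points of the method, but does not show that there are any, and the merit function is never coercive if the feasible set is nonempty, bounded and involves inequalities. We prove convergence of the unmodified method from every starting point. The problem is assumed to be monotone and sufficiently smooth, with affine equality and concave inequality constraints. Its feasible set is nonempty and bounded; boundedness can be dropped for strongly monotone problems with polynomial constraints. If the Jacobian of the operator is positive definite, the residual tends to zero without any constraint qualification. If the constraints are also analytic, the primal iterates converge to the solution, even when no Lagrange multiplier exists. Under Slater's condition, positive definiteness is needed only on a cone that is trivial for polytopes, and the iterates are bounded and approach the set of KKT points. An example shows that convergence can fail if the Euclidean norm in the regularization term is replaced by another inner product norm.

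**Key words.** KKT conditions, variational inequalities, Fischer–Burmeister function, Levenberg–Marquardt method, global convergence, near-critical values.

**Running title.** Convergence without Bounded Level Sets.

**AMS (MOS) subject classification.** 90C33, 90C30, 65K15.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$, put
$$X:=\{x\mid h(x)=0,\ g(x)\ge 0\}.$$
The variational inequality VIP$(X,F)$ asks for a point $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. In terms of $w=(x,y,z)$ and $L(w):=F(x)+\nabla h(x)y-\nabla g(x)z$, its Karush–Kuhn–Tucker (KKT) system reads
$$L(w)=0,\qquad h(x)=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0.\tag{1}$$
With the Fischer–Burmeister function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ of [8], system (1) becomes $\Phi(w)=0$, where
$$\Phi(w):=(L(w),\,h(x),\,\phi(w)),\qquad \phi_i(w):=\varphi(g_i(x),z_i).$$

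The merit function $\Psi:=\frac12\|\Phi\|^2$ is continuously differentiable [6], but it may have stationary points that do not solve (1), even for a strongly monotone problem. For this reason Facchinei, Fischer, Kanzow and Peng [7] passed to
$$\min\ \Psi(w)\quad\text{s.t.}\quad z\ge0.\tag{2}$$
They gave weak conditions under which all stationary points of (2) solve (1). They also designed a Levenberg–Marquardt method whose accumulation points are stationary, and which converges quadratically near a regular solution.

These results do not say whether an accumulation point exists. They therefore leave open the question that led to (2): does the method solve a strongly monotone variational inequality with nonlinear convex constraints?

The difficulty is already present in the motivating example of [7],
$$F(x)=\tfrac12x-5,\qquad g(x)=x-\tfrac12x^2 .$$
Along the curve $x=(z+5)/(z+\frac12)$ we have $L=0$, and
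$$\nabla\Psi\to0,\qquad \Psi\to\tfrac18\qquad(z\to\infty).$$
So the sign constraint removes the false stationary point of this example, but another one remains at infinity. More generally, $\Psi$ has unbounded level sets in $\{z\ge0\}$ whenever $m\ge1$ and the convex constraints define a nonempty bounded set (Proposition 3.1).

We show that the method of [7] converges nevertheless, with no safeguard and no restriction on its parameters. Suppose that $F$ is monotone, $h$ is affine, $g$ is concave, and the data are sufficiently smooth; $C^\infty$ is more than enough. Suppose also that $X\neq\emptyset$, and that either $X$ is bounded, or $F$ is strongly monotone and $g$ is polynomial. In each of the following cases the method, from any starting point, either stops at a solution of (1) or behaves as stated.

1. If $\nabla F$ is positive definite everywhere, then $\Psi(w^k)\to0$. If in addition $g$ is real analytic, then $x^k$ converges to the solution of VIP$(X,F)$. No constraint qualification is required, and (1) need not be solvable.
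2. If Slater's condition holds and the cone condition of [7] is satisfied everywhere, then $\{w^k\}$ is bounded and approaches the solution set of (1). The cone condition is automatic when the affine constraints define a polytope, so no strict monotonicity is needed in that case.
3. If $\nabla F$ is positive definite everywhere and the active constraint gradients at the solution are linearly independent, then $\{w^k\}$ converges Q-superlinearly. The rate is Q-quadratic for the usual choice of the regularization parameter.

These are not general properties of descent methods for (2). In Section 6 we replace the Euclidean norm in the regularization term by another fixed inner product norm. The method then fails, from an open set of starting points, on a strongly convex quadratic program in one variable.

Earlier work on the existence of accumulation points for such reformulations relies on bounded level sets. Qi [14] gives conditions for this property for KKT reformulations. Andreani and Martínez [1, 2] and Sun and Womersley [18] obtain bounded level sets for boxes and simplices, partly by changing the merit function. The methods for (2) in [10, 13] have cheaper subproblems than that of [7], and their global theory again concerns accumulation points. More recently, Liu and Hu [12] proved global convergence of different, continuous-time Fischer–Burmeister dynamics for strongly convex programs with affine constraints. Diao, Dai and Zhang [4] give boundedness conditions for a method with another merit function and linear complementarity subproblems. Monotone problems can of course be solved globally by other means, such as proximal multiplier methods [17]. We know of no earlier result of the above kind for descent on $\Psi$ with general nonlinear convex constraints.

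The proof rests on a second function that the method decreases up to controllable errors. For convex programs it is a modified negative Lagrangian. For nonsymmetric $\nabla F$ it is a smoothed support function of the set of attainable constraint values. In that case the errors are proportional to the length of the path. We bound this length by adapting Yomdin's polynomial approximation argument for near-critical values [20], combined with the selection of curves across level sets that goes back to Kurdyka [11]; see also [9].

Section 2 collects assumptions and tools. Section 3 examines the level sets of (2), and Section 4 recalls the algorithm. The convergence theorems are proved in Section 5, and Section 6 contains the counterexample.

**Notation.** As in [7], $\nabla$ denotes the transposed Jacobian. Norms are Euclidean, and $\min$ and $(\cdot)_+$ act componentwise. Positive (semi)definite matrices need not be symmetric. We write $a\lesssim b$ for $a\le Cb$. Constants $C$, and those hidden in $O(\cdot)$, may depend on the problem and on the sequence under study, but not on iteration indices.

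## 2 Preliminaries

We use the following assumptions.

**(A1)** $F$ is monotone, $h$ is affine, every $g_i$ is concave, and $X\ne\emptyset$. The derivatives $\nabla F$ and $\nabla^2g_i$ exist and are locally Lipschitzian.

**(A2)** For every $x$, the matrix $\nabla F(x)$ is positive definite on the cone $\{v\mid \nabla h^Tv=0,\ \nabla g(x)^Tv\le0\}$.

**(A3)** Either $X$ is bounded, or $F$ is strongly monotone and all $g_i$ are polynomials.

**(A4)** Either $F$ is a gradient, or $F$ and $g$ are of class $C^{25n+2}$.

*Slater's condition* means that $g(\bar x)>0$ for some $\bar x\in X$.

Under (A1), assumption (A2) is condition (b) of [7, Corollary 3.2], imposed at all points with $z\ge0$. It holds if $\nabla F$ is positive definite. It also holds if the affine constraints alone define a bounded set, since the cone is then $\{0\}$. It cannot simply be omitted: for $F\equiv1$ and $g(x)=1-x^2$, the point $(x,z)=(0,0)$ is stationary for (2) and does not solve (1). We have not tried to optimize the order of smoothness in (A4).

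It is convenient to put
$$u:=(y,z),\qquad c:=(-h,g),\qquad S:=-\sum_i z_i\nabla^2g_i(x),\qquad M:=\nabla F(x)^T+S .$$
Then $L=F-\nabla c\,u$, and $M$ is the Jacobian of $L$ with respect to $x$. If (A1) holds and $z\ge0$, then $S$ and $M$ are positive semidefinite, and concavity of $u^Tc$ gives
$$(F(x)-L(w))^T(x-x')\le u^Tc(x)-u^Tc(x')\qquad\text{for all }x'.\tag{3}$$

Let $\psi:=\frac12\varphi^2$. This function is positively homogeneous of degree two and smooth away from the origin, so its gradient $(\psi_a,\psi_b)$ is globally Lipschitzian. Define
$$\xi_i:=\psi_a(g_i(x),z_i),\quad \eta_i:=\psi_b(g_i(x),z_i),\quad d:=(-h(x),\xi),\quad e:=(0,\eta),$$
and $r_i:=\|(g_i(x),z_i)\|$. The next result is [7, Propositions 2.2 and 2.7] for affine $h$. As usual, $\partial_B\Phi(w)$ is the set of limits of Jacobians of $\Phi$ at points tending to $w$.

**Proposition 2.1** *Every $H\in\partial_B\Phi(w)$ satisfies $\nabla\Psi(w)=H^T\Phi(w)$ and acts by*
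$$H\Delta w=\big(M\Delta x-\nabla c\,\Delta u,\ \ \nabla h^T\Delta x,\ \ -A\nabla g^T\Delta x-B\Delta z\big).\tag{4}$$
*Here $A$ and $B$ are diagonal with entries $\alpha_i,\beta_i\in[0,2]$. If $r_i>0$, then $\alpha_i=1-g_i(x)/r_i$ and $\beta_i=1-z_i/r_i$. In particular, $\xi=-A\phi$ and $\eta=-B\phi$.*

We need several estimates on the half-plane $b\ge0$. Part (a) below is known [19].

**Lemma 2.2** *Let $b\ge0$, $r:=\|(a,b)\|$ and $\pi:=\varphi(a,b)^2/r$. Quotients with denominator $r=0$ are read as $0$.*

*(a) $|\min\{a,b\}|\le2|\varphi|$.*

*(b) $\psi_a\psi_b=\frac12\pi^2$, $\ \psi_a\le b$, $\ \psi_b^2\le|a|\pi$, and $-b\psi_b\le|a|\pi$.*

*(c) If $a\le b$, then $a^2/r\le4\pi$ and $|\psi_a-a|\le6\pi$.*

*(d) If $a>b$, then $0\le\psi_a\le b$ and $b^2\le6a\pi$.*

**Proof.** Let $r>0$. We have $\psi_a=-(1-a/r)\varphi$ and $\psi_b=-\beta\varphi$, where
$$0\le\beta:=1-\frac br=\frac{a^2}{r(r+b)}\le\frac{a^2}{r^2}.\tag{5}$$
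If $a<0$, then $\varphi\ge|a|$ and $\psi_a\le0$. If $a\ge0$, then $-\varphi=2ab/(a+b+r)$ lies between $\frac12\min\{a,b\}$ and $\min\{a,b\}$, so $0\le\psi_a\le b$. This proves (a) and the bounds on $\psi_a$ in (b) and (d).

The identity $\varphi^2=2(r-a)(r-b)$ gives $\psi_a\psi_b=\frac12\pi^2$, and (5) gives $\psi_b^2\le|a|\pi$. If $a\ge0$, then $-b\psi_b\le0$. Otherwise $-b\psi_b\le a^2\varphi/r\le|a|\pi$.

In case (c) we have $|a|\le2|\varphi|$, and both claims follow because
$$\psi_a-a=\frac{a\varphi}{r}-\frac{a^2}{r+b}.$$
In case (d), $b^2\le4\varphi^2=4r\pi\le6a\pi$. □

We write $\pi_i$ for the value of $\pi$ at $(g_i(x),z_i)$. Our last tool is a standard fact of semialgebraic geometry.

**Proposition 2.3** *Let $\mathcal A\subseteq\mathbb R^j\times\mathbb R\times\mathbb R^l$ be semialgebraic. There is an integer $J$ such that, for every $P\in\mathbb R^j$, the set*
$$\{v\mid (P,v,\gamma)\in\mathcal A\text{ for some }\gamma\}$$
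*is a union of at most $J$ points and at most $J$ open intervals. On each of these intervals there is a $C^1$ map $v\mapsto\gamma(v)$ with monotone components such that $(P,v,\gamma(v))\in\mathcal A$.*

To obtain this statement, choose a semialgebraic selection $\gamma(P,v)$ and apply the $C^1$ monotonicity theorem to its components as functions of $v$. The exceptional points form a semialgebraic family of finite sets, so their number is bounded independently of $P$. See [5, Chapters 3, 6 and 7].

## 3 Level Sets of the Simply Constrained Reformulation

In this section we show that the level sets of (2) control $x$, but not the multipliers.

**Proposition 3.1** *Let (A1) hold, let $X$ be bounded, and let $m\ge1$. Then $\Psi$ is bounded on some ray contained in $\{z\ge0\}$.*

**Proof.** The concave function $\min_ig_i$ attains its maximum over $\{h=0\}$ at some $x^\circ\in X$. The optimality conditions give $u^\circ=(y^\circ,z^\circ)$ with $z^\circ\ge0$, $\sum_iz_i^\circ=1$ and $\nabla c(x^\circ)u^\circ=0$. On the ray $(x^\circ,su^\circ)$, $s\ge0$, we have $L=F(x^\circ)$, $h=0$ and $|\phi_i|\le g_i(x^\circ)$. □

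**Proposition 3.2** *Under (A1) and (A3), the component $x$ is bounded on every level set of (2).*

**Proof.** By Lemma 2.2 (a), there is $\gamma>0$ such that, on the level set,
$$\|L\|\le\gamma,\qquad\|h\|\le\gamma,\qquad|\min\{g_i,z_i\}|\le\gamma .$$
Thus $x$ belongs to $Y:=\{x\mid\|h(x)\|\le\gamma,\ g_i(x)\ge-\gamma\text{ for all }i\}$. If $X$ is bounded, so is $Y$ by [16, Corollary 8.7.1].

Now let the $g_i$ be polynomials. We claim that there is a bounded set which, for each $x\in Y$, contains a point $x'$ with
$$h(x')=h(x),\qquad g_i(x')\ge\min\{g_i(x),\gamma\}\quad\text{for all }i.$$
We use induction on $n+m$. If $Y$ is bounded, take $x'=x$. Otherwise $Y$ contains a ray with direction $v\ne0$, and $\nabla h^Tv=0$. A concave polynomial of one variable that is bounded below on $[0,\infty)$ is affine and nondecreasing. A finite concave function that is affine on one line is affine, with the same slope, on every parallel line [16, Section 8]. Hence there are numbers $s_i\ge0$ with $g_i(x+tv)=g_i(x)+ts_i$ for all $x$ and $t$.

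If all $s_i$ vanish, project onto $v^\perp$ and use the induction hypothesis there. Otherwise apply it to the system without the constraints having $s_i>0$, and add a fixed large multiple of $v$ to the resulting points. This proves the claim.

Insert such an $x'$ in (3). The right-hand side equals $\sum_iz_i(g_i(x)-g_i(x'))$. Terms with $g_i(x)\le\gamma$ are nonpositive. In the others $z_i\le\gamma$ and $g_i(x')\ge0$, while $g_i(x)\lesssim1+\|x\|$ by concavity. Strong monotonicity of $F$ now yields $\|x-x'\|^2\lesssim1+\|x\|$, so $x$ is bounded. □

## 4 Algorithm

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and vanish exactly at $0$. The following is Algorithm 4.1 of [7], with its subproblem written in least squares form.

**Algorithm 4.1**

(S.0) Take $w^0$ with $z^0\ge0$ and parameters $\sigma,\theta\in(0,1)$. Put $k:=0$.

(S.1) Stop if $w^k$ is stationary for (2).

(S.2) Take $H_k\in\partial_B\Phi(w^k)$, put $\rho_k:=\rho(\Psi(w^k))$, and compute the solution $\Delta w^k$ of
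$$\min\ \tfrac12\|\Phi(w^k)+H_k\Delta w\|^2+\tfrac12\rho_k\|\Delta w\|^2\quad\text{s.t.}\quad z^k+\Delta z\ge0.\tag{6}$$

(S.3) Find the largest $t_k\in\{1,\theta,\theta^2,\dots\}$ with
$$\Psi(w^k+t_k\Delta w^k)\le(1-\sigma t_k^2)\Psi(w^k).\tag{7}$$

(S.4) Put $w^{k+1}:=w^k+t_k\Delta w^k$, increase $k$ by one, and return to (S.1).

We take the next result from [7, Proposition 2.3, Corollary 3.2, Theorems 4.2 and 5.6].

**Proposition 4.2** *Let (A1) and (A2) hold.*

*(a) Algorithm 4.1 is well defined. If it stops, it does so at a solution of (1).*

*(b) If a strongly regular solution of (1) is an accumulation point of $\{w^k\}$, then $\{w^k\}$ converges to it Q-superlinearly, and eventually $t_k=1$. The rate is Q-quadratic if $\rho(s)=O(s)$ as $s\downarrow0$.*

From now on $\{w^k\}$ is an infinite sequence generated by the algorithm, so that $\rho_k>0$ for all $k$. We fix $\bar x\in X$, choosing a Slater point if there is one.

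**Lemma 4.3** *Under (A1) and (A3), the sequence $\{x^k\}$ is bounded, and*
$$\|y^k\|\lesssim1+\|z^k\|,\qquad (z^k)^Tg(\bar x)\le(u^k)^Tc(x^k)+C.\tag{8}$$

**Proof.** Boundedness follows from (7) and Proposition 3.2. The second inequality is then (3) with $x'=\bar x$.

The first term in (6) depends on $\Delta y$ only through $\nabla h\,\Delta y$. Hence every $\Delta y^k$, and thus $y^k-y^0$, is orthogonal to $\ker\nabla h$. The first inequality now follows from $\nabla h\,y=L-F+\nabla g\,z$. □

## 5 Convergence Analysis

The main task is to prove that $\Psi(w^k)\to0$. Up to and including Proposition 5.6, we assume (A1)–(A4) and examine the consequences of
$$\Psi_*:=\lim_{k\to\infty}\Psi(w^k)>0.\tag{9}$$
Under (9), the numbers $\rho_k$ stay in a compact subset of $(0,\infty)$. Put
$$Z_k:=(1+\|u^k\|^2)^{1/2},\qquad\delta_k:=\Psi(w^k)-\Psi(w^{k+1}).$$
Then $\sum_k\delta_k<\infty$, and $\delta_k\gtrsim t_k^2$ by (7).

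### 5.1 Estimates for One Iteration

We suppress the index $k$. The optimality conditions of (6) provide a vector $\nu\ge0$ with
$$H^T(\Phi+H\Delta w)+\rho\Delta w=(0,0,\nu),\qquad\nu^T(z+\Delta z)=0.\tag{10}$$
Multiplying by $\Delta w$, we see that we can define $\tau\ge0$ by
$$\tau^2:=-\nabla\Psi^T\Delta w=\|H\Delta w\|^2+\rho\|\Delta w\|^2+\nu^Tz.\tag{11}$$
Since $\tau^2=-\Phi^TH\Delta w\le\|\Phi\|\tau$, we have $\|\Delta w\|\lesssim\tau\lesssim1$. Fix a closed ball $K$ containing $\bar x$ and all points $x^k$ and $x^k+\Delta x^k$.

Let $\ell$ be the first block of $\Phi+H\Delta w$, and let $\chi$ be the third block of $H\Delta w$. Then $\|\ell-L\|\le\tau$ and $\|\chi\|\le\tau$. By (4), the $u$-part of (10) reads
$$\rho\Delta u=\nabla c^T\ell+(0,\,-\eta+B\chi+\nu).\tag{12}$$
The vectors $\ell$, $d$ and $e$ are bounded, and by (12) so is $\nu$. From (10)–(12) we obtain
$$\|M^T\ell+\nabla c\,d\|\lesssim\tau,\qquad\|e-\nabla c^T\ell-(0,\nu)\|\lesssim\tau,\qquad\nu_i^2z_i\lesssim\tau^2.\tag{13}$$
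The use of $\ell$ instead of $L$ matters here, because $M$ need not be bounded.

The analysis is organized around the quantity
$$D:=\ell^TM\ell+\xi^T\eta=\ell^T\nabla F\ell+\ell^TS\ell+\tfrac12\sum_i\pi_i^2 .$$
All terms on the right are nonnegative. In particular, $\pi_i\lesssim D^{1/2}$.

**Lemma 5.1** *There is $\kappa>0$ such that, at every iteration,*
$$d^T\Delta u\le-\kappa D+C(\|\ell\|+\tau)\tau.\tag{14}$$
*Moreover, $D\lesssim\tau$ and $\|\ell\|\lesssim D^{1/4}+\tau$.*

**Proof.** By (12),
$$\rho\,d^T\Delta u=\ell^T\nabla c\,d-\xi^T\eta+\xi^TB\chi+\xi^T\nu .$$
The first term is at most $-\ell^TM\ell+C\|\ell\|\tau$ by (13). Since
$$|\xi_i\beta_i|=\alpha_i\beta_i|\phi_i|\le2(\xi_i\eta_i)^{1/2},$$
the third term is at most $\frac12\xi^T\eta+2\tau^2$. Lemma 2.2 (b) gives $\xi\le z$, so the fourth is at most $z^T\nu\le\tau^2$. This proves (14). As $|d^T\Delta u|\lesssim\tau$, it also gives $D\lesssim\tau$.

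By (A2), monotonicity and compactness,
$$\|v\|^2\lesssim v^T\nabla F(x)v+\|\nabla h^Tv\|^2+\|(\nabla g(x)^Tv)_+\|^2\qquad(x\in K,\ v\in\mathbb R^n).$$
From (13) and $\nu\ge0$ we get $\|\nabla h^T\ell\|\lesssim\tau$ and $\|(\nabla g^T\ell)_+\|\lesssim\|\eta\|+\tau$. Lemma 2.2 (b) gives $\|\eta\|^2\lesssim D^{1/2}$. Taking $v=\ell$ and using $D\lesssim1$ proves the last assertion. □

**Lemma 5.2** *We have $t\gtrsim\min\{\tau^2,1/Z\}$, and therefore $\delta\gtrsim t\min\{\tau^2,1/Z\}$.*

**Proof.** Let $0\le s\le1/Z$. The Lipschitz assumptions in (A1) give
$$L(w+s\Delta w)=L+s(\ell-L)+O(Zs^2\tau^2).$$
The remainder is bounded, and so is $L$. Hence
$$\tfrac12\|L(w+s\Delta w)\|^2\le\tfrac12\|L\|^2+sL^T(\ell-L)+CZs^2\tau^2 .$$
The other terms of $\Psi$ differ from their first order expansions by $O(s^2\tau^2)$, because $\nabla\psi$ is Lipschitzian and $\xi$ is bounded. Consequently,
$$\Psi(w+s\Delta w)\le\Psi(w)-s\tau^2+CZs^2\tau^2 .$$
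Thus $s$ passes the test (7) if $s(\sigma\Psi(w^0)+CZ\tau^2)\le\tau^2$. Since either $t=1$ or $t/\theta$ fails the test, the first claim follows. The second follows from $\delta\gtrsim t^2$. □

**Lemma 5.3** *There is $\varepsilon_0>0$ such that $D\gtrsim Z^{-2}$ whenever $\tau\le\varepsilon_0$. Moreover, $\{Z_k\}$ is unbounded.*

**Proof.** Put $\omega:=ZD^{1/2}$. Then
$$\|\phi\|^2=\sum_ir_i\pi_i\lesssim\omega,\qquad\|L\|+\|\ell\|\lesssim\omega^{1/2}+\tau,\qquad\|S\ell\|^2\le\|S\|\,\ell^TS\ell\lesssim\omega^2 .$$
Since $\nabla h\,h=\nabla c\,d-\nabla g\,\xi$ and $\|\xi\|\le2\|\phi\|$, the first estimate in (13) gives $\|\nabla h\,h\|\lesssim\omega^{1/2}+\omega+\tau$. The vector $h(x)=\nabla h^T(x-\bar x)$ is orthogonal to $\ker\nabla h$, so $\|h\|\lesssim\|\nabla h\,h\|$. Altogether,
$$\sqrt{2\Psi_*}\le\|\Phi\|\lesssim\omega^{1/2}+\omega+\tau,$$
which proves the first claim.

Suppose that $\{Z_k\}$ is bounded. Since $t_k\to0$, Lemma 5.2 gives $\tau_k\to0$. Then $1\lesssim D_k\lesssim\tau_k$ for large $k$, which is impossible. □

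### 5.2 Length of the Path

By Lemma 5.3, there are infinitely many indices $N$ with
$$R:=Z_N=\max_{k\le N}Z_k,$$
and $R\to\infty$ along them. We consider only such $N$, taken large enough that $1/R\le\varepsilon_0$. The symbol $o(R)$ refers to $N\to\infty$, and all constants are independent of $N$.

Call an index $k<N$ *slow* if $\tau_k<1/R$, and *fast* otherwise. At a slow index, Lemmas 5.1–5.3 give
$$R^{-2}\le Z^{-2}\lesssim D\lesssim\tau<R^{-1},\qquad\|\ell\|\lesssim R^{-1/4},\qquad\pi_i\lesssim R^{-1/2},\qquad t\tau^2\lesssim\delta.\tag{15}$$
At a fast index, $\min\{\tau^2,1/Z\}\gtrsim\tau/R$, so $t\tau\lesssim R\delta$. It follows that
$$\sum_{k\text{ fast}}t_k\tau_k+R\sum_{k\text{ slow}}t_k\tau_k^2+\sum_{k<N}Z_kt_k^2\ \lesssim\ \sum_{k<N}\big(\min\{1,R\delta_k\}+Z_k\delta_k\big)=o(R).\tag{16}$$
The last equality holds by dominated convergence. After division by $R$, the $k$th term is at most $2\delta_k$, and it tends to zero for fixed $k$.

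It remains to bound the total length of the slow steps. The idea is that $\Psi$ takes few values at points satisfying (13) with small $\tau$. We first prove this for polynomial data, where no monotonicity or concavity is needed.

**Lemma 5.4** *For given $n,p,m$ and $q$ there is a constant $C_1$ with the following property. Let $F$ and $g$ be arbitrary polynomial maps of degree at most $q$, let $h$ be affine, and let $T\ge1$ and $\varepsilon>0$. Let $E$ be the set of values $\Psi(w)$ at points with $z\ge0$, $\|w\|\le T$ and $\|L(w)\|\le T$ for which some $\ell\in\mathbb R^n$ and $\nu\in\mathbb R^m$ satisfy*
$$\|L-\ell\|\le\varepsilon,\quad\|M^T\ell+\nabla c\,d\|\le\varepsilon,\quad\|e-\nabla c^T\ell-(0,\nu)\|\le\varepsilon,\quad\nu_i^2z_i\le\varepsilon^2\ \text{ for all } i.$$
*Then $E$ is covered by at most $C_1$ intervals of length at most $C_1T\varepsilon$.*

**Proof.** Introduce additional variables $\Lambda=L(w)$ and $\zeta_i=\sqrt{z_i}$. Let $P$ consist of $T$, $\varepsilon$ and the coefficients of the data. The stated conditions, together with $v=\Psi(w)$, define a semialgebraic set of triples $(P,v,\gamma)$ with $\gamma=(w,\Lambda,\zeta,\ell,\nu)$.

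Consider one of the intervals provided by Proposition 2.3, and differentiate $v=\Psi(w(v))$ on it. Using $\Lambda'=Mx'-\nabla c\,u'$ and $z_i'=2\zeta_i\zeta_i'$, we get
$$\begin{aligned}
1&=L^T\Lambda'+(\nabla c\,d)^Tx'+e^Tu'\\
&=(L-\ell)^T\Lambda'+(M^T\ell+\nabla c\,d)^Tx'+\big(e-\nabla c^T\ell-(0,\nu)\big)^Tu'+2\sum_i\nu_i\zeta_i\zeta_i'\\
&\le\varepsilon\Big(\|\Lambda'\|+\|x'\|+\|u'\|+2\sum_i|\zeta_i'|\Big).
\end{aligned}$$
Every component of $\Lambda$, $x$, $u$ and $\zeta$ is monotone and bounded by $T$ in absolute value, so its total variation is at most $2T$. Integration over the interval proves the claim. □

**Lemma 5.5** *If $F$ and $g$ are of class $C^{25n+2}$, then*
$$\sum_{k\text{ slow}}t_k\tau_k\lesssim R^{1+3/25}\log R .$$

**Proof.** Cover $K$ by $O(R^{3/25})$ cubes of side $R^{-3/(25n)}$. On each cube, replace $F$ and $g$ by their Taylor polynomials of degree $25n+1$ at its center. The errors in the functions and in their derivatives up to order two are $O(R^{-3})$. At an iterate $w^k$ with $k<N$ and $x^k$ in the cube, we have $\|u^k\|\le R$. The replacement therefore changes each of $L$, $M$, $\nabla c$, $d$, $e$ and $\Psi$ by $O(R^{-2})$.

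By (15), the slow indices split into $O(\log R)$ classes of the form $\bar\tau/2<\tau_k\le\bar\tau$, with $\bar\tau\gtrsim R^{-2}$. Fix one class. By (13) and $\|L-\ell\|\le\tau$, each of its iterates satisfies the conditions of Lemma 5.4 for the polynomial data of its cube, with $T=CR$ and $\varepsilon=C\bar\tau$. Enlarge the resulting intervals by $O(R^{-2})$. Then the values $\Psi(w^k)$ of the class are covered by $O(R^{3/25})$ intervals of length $O(R\bar\tau)$.

Let $k_1<\dots<k_j$ be the indices of the class whose values lie in one such interval. Since $\Psi(w^k)$ decreases, the last estimate in (15) gives
$$\sum_{i<j}t_{k_i}\tau_{k_i}\lesssim\frac1{\bar\tau}\sum_{i<j}\delta_{k_i}\le\frac{\Psi(w^{k_1})-\Psi(w^{k_j})}{\bar\tau}\lesssim R .$$
The index $k_j$ contributes at most $1$. Summing over all intervals and classes completes the proof. □

### 5.3 Global Convergence

We now construct the auxiliary functions announced in the introduction. Both terms on the left of the next estimate are nonnegative.

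**Proposition 5.6** *Under (A1)–(A4) and (9),*
$$(z^N)^Tg(\bar x)+\sum_{k\text{ slow}}t_kD_k=o(R).\tag{17}$$

**Proof.** We treat the two alternatives of (A4) separately.

*Case 1: $F=\nabla f$.* Let $Q(a,b):=ab^2/r$ with $r=\|(a,b)\|$, and $Q(0,0):=0$. Like $\psi$, this function has a Lipschitzian gradient, given by
$$Q_a=\frac{b^4}{r^3},\qquad Q_b=\frac{2ab}{r}-\frac{ab^3}{r^3}.$$
For $b\ge0$, (5) yields
$$|Q-ab|\le a^2,\qquad|Q_a-b|\le3a^2/r,\qquad|Q_b-a|\le a^2/r .$$
We also have $|Q_a-b|\le b$ and $|Q_b|\le2b$. Use the displayed bounds with Lemma 2.2 (c) when $a\le b$, and the last two with Lemma 2.2 (d) when $a>b$. At $(a,b)=(g_i(x^k),z_i^k)$ this gives
$$|Q_a-z_i|+|Q_b-\xi_i|\lesssim D^{1/4}.$$

Define
$$V(w):=-f(x)-y^Th(x)+\sum_iQ(g_i(x),z_i).$$
At every iterate we then have $\nabla V=(-L,d)+O(D^{1/4})$. The derivative of $s\mapsto V(w+s\Delta w)$ is Lipschitzian on $[0,1]$ with constant $O(Z\tau^2)$. Hence
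$$V(w^{k+1})-V(w^k)\le t\,\nabla V^T\Delta w+CZt^2 .$$

At a fast index we use only $\nabla V^T\Delta w\lesssim\tau$. At a slow index, (15) gives $D^{1/4}\lesssim(RD)^{1/2}$, so Lemma 5.1 yields
$$\nabla V^T\Delta w\le-\kappa D+C(D^{1/4}+\tau)\tau\le-\tfrac\kappa2D+CR\tau^2 .$$
Summation and (16) show that
$$V(w^N)+\tfrac\kappa2\sum_{k\text{ slow}}t_kD_k\le o(R).$$
Finally, $|Q-ab|\le a^2$ and (8) give $V(w^N)\ge(z^N)^Tg(\bar x)-C$. This proves (17).

*Case 2: $F$ and $g$ are of class $C^{25n+2}$.* Let $C_0$ bound all $|g_i|$ on $K$. The set
$$U:=\{(-h(x'),b)\mid x'\in K,\ -C_0\le b_i\le g_i(x')\text{ for all }i\}$$
is convex and compact. Put $\lambda:=R^{1/4}$ and
$$V(u):=\max_{v\in U}\ \big(u^Tv-\tfrac\lambda2\|v\|^2\big).$$
The gradient $\nabla V(u)$ is the projection of $u/\lambda$ onto $U$. It is therefore bounded independently of $R$ and has Lipschitz constant at most $1$. Since $U$ is bounded and contains $(0,g(\bar x))$,
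$$V(u^0)\le C,\qquad V(u^N)\ge(z^N)^Tg(\bar x)-C\lambda.\tag{18}$$
We claim that, at every slow index,
$$\|\nabla V(u)-d\|\lesssim R^{-1/8}.\tag{19}$$

To prove this, define
$$\tilde d:=(-h(x),\ \min\{g(x),z/\lambda\})\in U,\qquad\tilde u:=u-\lambda\tilde d=\big(y+\lambda h(x),\ (z-\lambda g(x))_+\big).$$
We first compare $\min\{g_i,z_i/\lambda\}$ with $\xi_i$, using Lemma 2.2 (c) and (d).

1) If $g_i>z_i$, both numbers lie in $[0,z_i]$, and $z_i\lesssim\pi_i^{1/2}$.

2) If $g_i\le z_i/\lambda$, they differ by at most $6\pi_i$.

3) If $z_i/\lambda<g_i\le z_i$, they differ by at most $g_i+6\pi_i$. Here $r_i\le2\lambda g_i$, so $g_i\le2\lambda g_i^2/r_i\le8\lambda\pi_i$.

Since $\pi_i\lesssim\lambda^{-2}$ by (15), we obtain
$$\|\tilde d-d\|\lesssim1/\lambda.\tag{20}$$

Next we show that $x$ maximizes the concave function $\Gamma:=\tilde u^Tc$ over $K$ up to a bounded error. By (13), (15) and (20),
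$$\nabla\Gamma(x)=F-L-\lambda\nabla c\,\tilde d=\lambda S\ell+O(1).$$
Moreover, $\nabla^2\Gamma(x)=-S+O(\lambda)$, and $\nabla^2\Gamma$ is Lipschitzian on $K$ with constant $O(R)$. Let $x'\in K$, $v:=x'-x$ and $s:=R^{-1/2}$. Concavity and Taylor's formula give
$$\begin{aligned}
\Gamma(x')-\Gamma(x)&\le\frac{\Gamma(x+sv)-\Gamma(x)}{s}\\
&\le\lambda\,\ell^TSv-\frac s2\,v^TSv+C(1+\lambda s+Rs^2)\\
&\le\frac{\lambda^2}{2s}\,\ell^TS\ell+C\ \le\ \frac R2D+C\ \lesssim\ 1 .
\end{aligned}$$
The third inequality uses that $S$ is symmetric and positive semidefinite.

By construction, $\tilde u^T\tilde d=\Gamma(x)$. The point $v^*:=\nabla V(u)$ belongs to $U$, so $\tilde u^Tv^*\le\Gamma(x')$ for some $x'\in K$. Hence
$$(u-\lambda\tilde d)^T(v^*-\tilde d)\le C.$$
Because $v^*$ is the projection of $u/\lambda$ onto $U$, we also have $(u-\lambda v^*)^T(\tilde d-v^*)\le0$. Adding the two inequalities gives $\lambda\|v^*-\tilde d\|^2\le C$. Together with (20), this proves (19).

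At a slow index, (14), (15) and (19) now imply
$$V(u^{k+1})-V(u^k)\le t\,\nabla V^T\Delta u+\tfrac12t^2\|\Delta u\|^2\le-\kappa tD+CR^{-1/8}t\tau .$$
At a fast index, $V$ increases by at most $Ct\tau$. Summing, and using (16), (18) and Lemma 5.5, we arrive at
$$(z^N)^Tg(\bar x)+\kappa\sum_{k\text{ slow}}t_kD_k\le CR^{1/4}+CR^{1+3/25-1/8}\log R+o(R).$$
Since $3/25<1/8$, this proves (17). □

We can now state the main result. Hypothesis (9) is no longer in force.

**Theorem 5.7** *Let (A1)–(A4) hold, together with at least one of the following conditions:*

*(i) Slater's condition;*

*(ii) $\nabla F(x)$ is positive definite for every $x$.*

*Then, from every starting point, Algorithm 4.1 either stops at a solution of (1) or generates a sequence with $\Psi(w^k)\to0$.*

**Proof.** By Proposition 4.2 (a), it suffices to show that (9) is impossible. So assume (9).

Under (i) we have $g(\bar x)>0$, and (17) gives $\|z^N\|=o(R)$. By (8), also $\|y^N\|=o(R)$. This contradicts $Z_N=R$.

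Under (ii), compactness of $K$ gives $\|\ell\|\lesssim D^{1/2}$. By (12),
$$\rho\,u^T\Delta u=(F-L)^T\ell-z^T\eta+z^TB\chi+z^T\nu\ \lesssim\ D^{1/2}+\tau .$$
Here we used $-z_i\eta_i\le|g_i|\pi_i$ from Lemma 2.2 (b), the bound $z_i\beta_i\le|g_i|$ from (5), and (11).

The function $u\mapsto(1+\|u\|^2)^{1/2}$ has a gradient with Lipschitz constant $1$. At a slow index, $1/Z\lesssim D^{1/2}$ by (15), and therefore
$$Z_{k+1}-Z_k\le t\,\frac{u^T\Delta u}{Z}+\tfrac12t^2\|\Delta u\|^2\lesssim t(D+\tau^2).$$
At a fast index, $Z_{k+1}-Z_k\lesssim t\tau$. Summing and using (16) and (17), we obtain $R-Z_0=o(R)$, which is again a contradiction. □

### 5.4 Convergence of the Iterates

We now turn Theorem 5.7 into statements about $w^k$ and $x^k$. Part (b) below uses the fact that an analytic concave function which is constant on a segment is constant on all parallel lines. This property is a familiar substitute for a constraint qualification in parametric convex optimization [3].

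**Theorem 5.8** *Let (A1)–(A4) hold, and let $\{w^k\}$ be an infinite sequence generated by Algorithm 4.1.*

*(a) Under Slater's condition, $\{w^k\}$ is bounded and its distance from the solution set of (1) tends to zero.*

*(b) Suppose that $\nabla F$ is positive definite everywhere and that each $g_i$ which vanishes identically on $X$ is real analytic. Then $\{x^k\}$ converges to the unique solution of VIP$(X,F)$.*

**Proof.** In both cases $\Psi(w^k)\to0$ by Theorem 5.7. Hence $L(w^k)\to0$, $h(x^k)\to0$ and $\min\{g(x^k),z^k\}\to0$.

(a) We have $|z_ig_i|\le|\min\{g_i,z_i\}|\,(z_i+|g_i|)$, so $(u^k)^Tc(x^k)/Z_k\to0$. Since $g(\bar x)>0$, the two inequalities in (8) give $Z_k\le C+o(Z_k)$. Thus $\{w^k\}$ is bounded, and each of its accumulation points is a zero of $\Psi$.

(b) Let $x^k\to\hat x$ along a subsequence. Then $\hat x\in X$. Let $I_=$ be the set of indices $i$ for which $g_i$ vanishes on $X$. By concavity, the points $x'\in X$ with $g_i(x')>0$ for all $i\notin I_=$ are dense in $X$. Take such a point and put $v:=x'-\hat x$. Since $\nabla h^Tv=0$,
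$$F(x^k)^Tv=L(w^k)^Tv+\sum_iz_i^k\,\nabla g_i(x^k)^Tv .$$
There are three kinds of terms in the sum.

1) If $i\in I_=$, then $g_i$ vanishes on $[\hat x,x']$ and, being analytic, on $\hat x+\mathbb Rv$. By concavity it is constant on every line with direction $v$. The term is zero.

2) If $i\notin I_=$ and $g_i(\hat x)=0$, then $\nabla g_i(\hat x)^Tv\ge g_i(x')>0$. The term is eventually nonnegative along the subsequence.

3) If $g_i(\hat x)>0$, then $z_i^k\to0$ along the subsequence, and the term tends to zero.

Hence $F(\hat x)^T(x'-\hat x)\ge0$, and by density $\hat x$ solves VIP$(X,F)$. The solution is unique because $F$ is strictly monotone. As $\{x^k\}$ is bounded, the whole sequence converges to it. □

Part (b) applies, for instance, to $F(x)=x+1$ and $g(x)=-x^2$, where system (1) has no solution. The next corollary answers the question of the introduction for analytic constraints with bounded feasible set and for arbitrary polynomial constraints.

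**Corollary 5.9** *Let $F$ be strongly monotone and of class $C^\infty$, let $h$ be affine, let the $g_i$ be concave and real analytic, and let $X\neq\emptyset$. Assume that $X$ is bounded or that the $g_i$ are polynomials. Then, from every starting point, the iterates $x^k$ of Algorithm 4.1 reach the solution of VIP$(X,F)$ or converge to it.*

**Proof.** Assumptions (A1)–(A4) hold, so Proposition 4.2 (a) and Theorem 5.8 (b) apply. □

The local theory of [7] now applies without any hypothesis on the generated sequence.

**Corollary 5.10** *Let (A1), (A3) and (A4) hold, and let $\nabla F$ be positive definite everywhere. Assume that the gradients of the equality constraints and of the active inequality constraints are linearly independent at the solution of VIP$(X,F)$. Then every infinite sequence generated by Algorithm 4.1 converges Q-superlinearly to the unique solution of (1). The rate is Q-quadratic if $\rho(s)=O(s)$ as $s\downarrow0$.*

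**Proof.** Linear independence implies Slater's condition, as well as existence and uniqueness of the multipliers. By Theorem 5.8 (a), $w^k$ converges to the unique solution of (1). Linear independence and positive definiteness of $M$ make this solution strongly regular [15]. Proposition 4.2 (b) gives the rate. □

## 6 The Role of the Euclidean Norm

Replacing $\|\Delta w\|^2$ in (6) by another positive definite quadratic form still yields descent directions, and does not affect the standard arguments about accumulation points. It does affect (12), and with it the key estimate (14). We show that convergence can then be lost.

Let $n=1$, $p=0$, $m=3$ and
$$F(x)=x,\qquad g(x)=(x+2,\ -x-1,\ 3-x).\tag{21}$$
This is the problem of minimizing $\frac12x^2$ over $X=[-2,-1]$, and it satisfies all hypotheses of Corollary 5.10. Put
$$\Theta:=10^5,\qquad G:=\begin{pmatrix}1&\Theta\\ \Theta&2\Theta^2\end{pmatrix},$$
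$$\|\Delta w\|_G^2:=\Delta x^2+(\Delta z_1-\Delta z_2-\Delta z_3)^2+(\Delta z_2,\Delta z_3)\,G^{-1}(\Delta z_2,\Delta z_3)^T .$$

**Proposition 6.1** *Apply Algorithm 4.1 to (21), with $\|\Delta w\|_G^2$ in place of $\|\Delta w\|^2$ in (6). For every choice of $\rho$, $\sigma$ and $\theta$ there is a nonempty open set of starting points from which the method never stops, and $|x^k|\le\frac14$ and $\Psi(w^k)\ge6$ for all $k$.*

**Proof.** For large $T$, consider the open set
$$\Omega:=\{w\mid z>0,\ \ \|\Phi(w)\|^2<14.1,\ \ z_2>T,\ \ \Theta/2<z_3/z_2<2\Theta\}.$$
On $\Omega$ we have $g_1,g_2\ge-4$ and $|L|\le4$. Thus $x$ and $z_1-z_2-z_3=x-L$ are bounded independently of $T$, and $z_1\ge z_3\ge z_2>T$ for large $T$. Uniformly on $\Omega$, as $T\to\infty$,
$$\phi_i=-g_i+o(1),\qquad\alpha_i=1+o(1),\qquad\beta_i=(1+o(1))\frac{g_i^2}{2z_i^2}.$$
Since $\|g(x)\|^2=14+3x^2$, it follows for large $T$ that $|x|\le\frac14$ and $\Psi\ge6$ on $\Omega$. Points with $x=0$, $z_3=\Theta z_2$, $z_1=z_2+z_3$ and large $z_2$ belong to $\Omega$. It remains to show that the method neither stops in $\Omega$ nor leaves it.

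Let $w\in\Omega$. Comparing the solution of the subproblem with $\Delta w=0$ gives
$$\|\Phi+H\Delta w\|^2+\rho\|\Delta w\|_G^2<14.1 .$$
Hence $\Delta w$ is bounded independently of $T$, and $z+\Delta z>0$ for large $T$. The last block $\hat\phi$ of $\Phi+H\Delta w$ equals $-g(x+\Delta x)+o(1)$. As before, this forces $|x+\Delta x|\le\frac14$. Therefore $\hat\phi_2\ge\frac12$ and $|\hat\phi_i|\le4$, and
$$\beta_2\hat\phi_2\ge\frac1{8z_2^2},\qquad|\beta_i\hat\phi_i|\le\frac{24}{z_3^2}\le\frac{96}{\Theta^2z_2^2}\quad(i=1,3).$$

The $z$-directions $(1,1,0)$ and $(1,0,1)$ change neither the linearization of $L$ nor the first two terms of $\|\Delta w\|_G^2$. Optimality along them gives
$$\rho\,G^{-1}\binom{\Delta z_2}{\Delta z_3}=\binom{\beta_1\hat\phi_1+\beta_2\hat\phi_2}{\beta_1\hat\phi_1+\beta_3\hat\phi_3}=\beta_2\hat\phi_2\binom{1+\epsilon_1}{\epsilon_2},\qquad|\epsilon_j|\le\frac{1536}{\Theta^2}.$$
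So $(\Delta z_2,\Delta z_3)$ is a positive multiple of
$$\big(1+\epsilon_1+\Theta\epsilon_2,\ \ \Theta(1+\epsilon_1+2\Theta\epsilon_2)\big).$$
Because $\Theta|\epsilon_j|<0.02$, both components are positive and $\Delta z_3/\Delta z_2\in(\Theta/2,2\Theta)$. In particular $\Delta w\ne0$, so $w$ is not stationary. The line search decreases $\Psi$, and hence the next iterate lies in $\Omega$. □

Three cases are not covered by Theorem 5.7: nonsymmetric problems with only the smoothness of (A1), unbounded feasible sets outside (A3), and problems that satisfy neither (i) nor (ii). Concerning the second, (A3) was used only to bound $\{x^k\}$. Theorems 5.7 and 5.8 therefore remain valid without (A3) for every run of the algorithm whose primal iterates are bounded.
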